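# Sharp regularity of controls and multipliers for integral equations with dependent state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study extremals of state constrained control problems for integral equations, with smooth data and no control constraint. The control is assumed to be continuous, and a Legendre-Clebsch condition is assumed on the kernel of the active constraint gradients. For first order constraints with linearly independent gradients, Bonnans and de la Vega proved that the control and the multipliers are Lipschitz. We find the weakest condition on the gradients and on the Hessian of the Hamiltonian at a given time that guarantees this conclusion near that time. The gradients must be positively independent, and the Hessian must be positive definite on the kernel of every linearly dependent subfamily. When this condition fails and the Hessian is continuous at the given time, we determine the best moduli of continuity that remain. In particular, positive independence suffices for a scalar control or for two active constraints. With two controls and three constraints it does not: the control may violate any prescribed modulus of continuity, and the Hölder exponent 1/2 of the multipliers cannot be improved.

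**Key-words:** Optimal control, integral equations, state constraints, positive linear independence, Lipschitz continuity, counterexamples.

## 1 Introduction

Integral equations describe controlled systems with memory. Pontryagin's principle for such systems under running state constraints was obtained by Bonnans and de la Vega [4]. Second order conditions were then given by Bonnans, de la Vega and Dupuis [5], and singular kernels were considered by Moon [10]. We are concerned here with the regularity in time of the control and of the multipliers.

For differential equations, the basic result is due to Hager [9]; see also Dontchev and Hager [6], and Bonnans [3] for constraints of arbitrary order. It gives Lipschitz continuity under two hypotheses: strong convexity with respect to the control, and linear independence of the active constraints. Each hypothesis has been weakened while the other was kept. Galbraith and Vinter [7] need only positive linear independence. Theorem 5.1 of [4], which covers integral equations, needs strong convexity only along the kernel of the active constraints. Positive independence appears in [4] too, where it gives the continuity of the multipliers. It is therefore natural to ask whether the two improvements can be made together.

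We show that they cannot, and we find how far the independence hypothesis of [4] can be weakened by a condition at a single time. Positive independence has to be supplemented by strong convexity along the kernel of each *linearly dependent* family of active constraints. This requirement is empty in [4], and automatic in [7]. We also describe what happens when either condition fails. The control and the multipliers each have three regimes: Lipschitz, Hölder with exponent 1/2, and no modulus of continuity. The regime is decided by linear algebra. Every admissible choice of gradients and Hessian in a non-Lipschitz regime is realized by a convex problem that shows the corresponding loss.

Hölder estimates have a history in this subject. For differential equations, the exponent 1/2 for the multipliers is due to Arutyunov and Karamzin [1], under regularity assumptions on the constraints; see also Bettiol and Frankowska [2]. What we add on this point is a refined estimate for integral equations, and its optimality. Shvartsman and Vinter [12] showed that a control constraint that is merely Lipschitz in time can destroy the Lipschitz continuity of the control. Our examples have smooth data and no control constraint. In parametric nonlinear programming, the loss of Lipschitz continuity caused by dependent gradients goes back to Robinson [11].

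Section 2 contains the setting and the statements. The regularity results are proved in section 3, and the examples are constructed in section 4. Section 5 lists some open questions. The appendix gives the form of Hager's lemma that we need.

The Euclidean norm is denoted by $|\cdot|$, and dual variables are row vectors. The positive constants $c$ and $C$ may change from line to line.

## 2 Setting and statement of the main results

### 2.1 Setting

We consider the problem

$$
(P)\qquad
\begin{cases}
\text{Min}\ \displaystyle\int_0^T \ell(t,u_t,y_t)\,dt+\phi(y_0,y_T);\\[2mm]
y_t=y_0+\displaystyle\int_0^t f(t,s,u_s,y_s)\,ds,\quad t\in[0,T];\\[2mm]
g(t,y_t)\le 0,\quad t\in[0,T];\qquad \Phi(y_0,y_T)\in K,
\end{cases}
$$

where $u\in L^\infty(0,T;\mathbb R^m)$, $y\in W^{1,\infty}(0,T;\mathbb R^n)$, and $K$ is closed and convex. The data are of class $C^\infty$, and $f$ is Lipschitz in $(u,y)$ uniformly for $t,s\in[0,T]$. The dependence of $\ell$ and $g$ on time can be removed by adding a clock to the state. We write $D_\tau f$ for the derivative of $f$ in its first variable.

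Given $\alpha\ge0$ and a function $p$ of bounded variation, the Hamiltonian is

$$
H(t,u,y):=\alpha\ell(t,u,y)+p_tf(t,t,u,y)+\int_t^Tp_sD_\tau f(s,t,u,y)\,ds. \tag{1}
$$

Let $(\bar u,\bar y)$ be feasible, and set $h_t(u):=H(t,u,\bar y_t)$. A *Pontryagin multiplier* is a quadruple $(\alpha,\eta,\Psi,p)$ such that

$$
-dp_t=D_yH(t,\bar u_t,\bar y_t)\,dt+\sum_iD_yg_i(t,\bar y_t)\,d\eta_{i,t}, \tag{2}
$$

$$
d\eta_i\ge0,\qquad g_i(t,\bar y_t)\,d\eta_{i,t}=0, \tag{3}
$$

$$
h_t(\bar u_t)\le h_t(u)\quad\text{for all }u\in\mathbb R^m,\text{ for a.a. }t, \tag{4}
$$

$$
(-p_{0-},p_{T+})=(\alpha\phi'+\Psi\Phi')(\bar y_0,\bar y_T),\quad \Psi\in N_K(\Phi(\bar y_0,\bar y_T)),\quad(\alpha,d\eta,\Psi)\ne0. \tag{5}
$$

Here the $d\eta_i$ are finite measures on $[0,T]$. We take $p$ and $\eta$ right continuous on $(0,T)$. A feasible trajectory with such a multiplier is called an *extremal*. Local solutions in the $L^1$ norm are extremals [4, Theorem 2.2].

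The time derivative of $G_i(t):=g_i(t,\bar y_t)$ is $\gamma_{i,t}(\bar u_t)$, where

$$
\gamma_{i,t}(u):=D_tg_i(t,\bar y_t)+D_yg_i(t,\bar y_t)\Big(f(t,t,u,\bar y_t)+\int_0^tD_\tau f(t,s,\bar u_s,\bar y_s)\,ds\Big). \tag{6}
$$

As in [4], the constraint $g_i$ is of *first order* if $D_yg_i(t,y)D_uf(t,t,u,y)$ is not identically zero. Let $I_1$ be the set of first order constraints, and let $I(t):=\{i\in I_1:G_i(t)=0\}$. We make no assumption on the other constraints.

From now on $\bar u$ is continuous. The *Hessian* and the *gradients* along the extremal are

$$
A_t:=D^2h_t(\bar u_t),\qquad b_{i,t}:=D\gamma_{i,t}(\bar u_t). \tag{7}
$$

The gradients are continuous in $t$, and $A_t$ has one-sided limits $A_{t\pm}$. The reduced Legendre-Clebsch condition [4, (79)] reads

> **(LC)** There is $\alpha_H>0$ such that, for all $t\in(0,T)$, we have $v^\top A_tv\ge\alpha_H|v|^2$ whenever $b_{i,t}v=0$ for all $i\in I(t)$.

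Theorem 5.1 of [4] gives the Lipschitz continuity of $\bar u$ and $\eta$ under (LC), when all constraints are of first order and the $b_{i,t}$, $i\in I(t)$, are linearly independent at each time.

### 2.2 Statement of the main results

A *configuration* consists of a symmetric $m\times m$ matrix $A$ and a finite family $(b_i)_{i\in I}$ of row vectors. For $J\subset I$, set
$$V_J:=\{v\in\mathbb R^m:\ b_iv=0\text{ for all }i\in J\}.$$
We call $J$ *dependent* if $\sum_{i\in J}\beta_ib_i=0$ for some $\beta\ne0$, and *positively dependent* if one can take $\beta\ge0$.

**Definition 2.1.** We consider three properties of a configuration.

- **(PI)** *Positive independence:* $I$ is not positively dependent.
- **(DC)** *Dependent families are coercive:* $A$ is positive definite on $V_J$ for every dependent $J\subset I$.
- **(DS)** *Positively dependent families span:* $V_J=\{0\}$ for every positively dependent $J\subset I$.

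An extremal has one of these properties *at $t_0$* if both configurations $(A_{t_0\pm},(b_{i,t_0})_{i\in I(t_0)})$ have it.

Condition (PI) is hypothesis (63) of [4], and it implies (DS). Linear independence implies all three properties.

**Theorem 2.2** (Regularity)**.** *Consider an extremal with continuous control that satisfies (LC), and let $t_0\in(0,T)$. The following holds on a neighborhood of $t_0$.*

(i) *If (DC) holds at $t_0$, then $\bar u$ is of class $W^{1,2}$.*

(ii) *If (DC) and (DS) hold at $t_0$, then $\bar u$ is Lipschitz.*

(iii) *If (PI) and (DC) hold at $t_0$, then $\bar u$ and the $\eta_i$, $i\in I_1$, are Lipschitz.*

(iv) *If (PI) holds at $t_0$, then, even without (LC),*
$$
|\eta_{i,t}-\eta_{i,s}|^2\le C|t-s|\,\big(|t-s|+\omega_{\bar u}(|t-s|)\big),\qquad i\in I_1, \tag{8}
$$
*where $\omega_{\bar u}$ is the modulus of continuity of $\bar u$.*

To state the converse, call a configuration *admissible* if $A$ is positive semidefinite, and positive definite on $V_I$. These are the restrictions imposed by (4) and (LC). We say that a problem *realizes* the configuration if the following holds.

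- The state equation is a linear differential equation, the costs are convex, and there is no end point constraint.
- The state constraints are indexed by $I$, affine in the state and of first order. Some trajectory satisfies them strictly.
- The problem has a unique solution. Its control is continuous, and it has a multiplier with $\alpha=1$ that satisfies (LC).
- At some interior time $t_0$ we have $I(t_0)=I$, $b_{i,t_0}=b_i$ and $A_{t_0\pm}=A$.

**Theorem 2.3** (Optimality)**.** *Let an admissible configuration be given. Let $\omega$ be a positive nondecreasing function on $(0,\infty)$ with $\omega(0+)=0$. The moduli of continuity below are taken on an arbitrary neighborhood of $t_0$.*

(a) *If (DC) fails, the configuration is realized by a linear-quadratic problem in which the modulus of continuity of $\bar u$ is not $O(\omega(\delta))$. For each integer $N\ge1$, it is also realized by a linear-quadratic problem with polynomial coefficients in which $\bar u$ has infinite variation and is not Hölder with any exponent larger than $1/(N+1)$.*

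(b) *If (DC) holds and (DS) fails, it is realized by a linear-quadratic problem in which the modulus of continuity of $\bar u$ is not $O(\sqrt\delta\,\omega(\delta))$.*

(c) *If (PI) holds and (DC) fails, it is realized by a problem in which $d\eta$ is unique up to a positive factor, and the modulus of continuity of $\eta$ is not $O(\sqrt\delta\,\omega(\delta))$.*

(d) *If (PI) fails, it is realized by a linear-quadratic problem in which $\eta$ jumps at $t_0$ for every multiplier.*

*In (a), (c) and (d), the active gradients are linearly independent at every time other than $t_0$.*

The two theorems give the best modulus of continuity that an admissible configuration guarantees:

| Configuration | Control | First order multipliers |
|---|---|---|
| (DC) and (PI) | $O(\delta)$ | $O(\delta)$ |
| (DC) and (DS), not (PI) | $O(\delta)$ | may jump |
| (DC), not (DS) | $o(\sqrt\delta)$ | may jump |
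| (PI), not (DC) | $o(1)$ | $o(\sqrt\delta)$ |
| neither (PI) nor (DC) | $o(1)$ | may jump |

The answer to the question raised in the introduction follows.

**Corollary 2.4.** *Consider an extremal with continuous control that satisfies (LC), and (PI) at every time. If $m=1$, or if at most two first order constraints are active at each time, then $\bar u$ and the $\eta_i$, $i\in I_1$, are locally Lipschitz on $(0,T)$. Each of these two conclusions can fail as soon as there are at least two controls and three constraints.*

*Proof.* Under (PI) the active gradients are nonzero, and $A_t$ is continuous by section 3.1. If $m=1$, then $V_J=\{0\}$ for all nonempty $J$. If $|I(t_0)|\le2$, then only $J=I(t_0)$ can be dependent, and (LC) applies to it. In both cases (DC) holds, and we use Theorem 2.2(iii).

Conversely, take $A=\operatorname{diag}(1,0,1,\dots,1)$, $b_1=b_2=(1,0,\dots,0)$, and $b_i=(0,1,0,\dots,0)$ for $i\ge3$. This configuration is admissible and satisfies (PI), but $J=\{1,2\}$ violates (DC). So Theorem 2.3(a) and (c) apply. □

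## 3 Regularity of the control and multipliers

### 3.1 Study of the Hamiltonian

By right continuity, (4) holds for every $t\in(0,T)$, and so $Dh_t(\bar u_t)=0$. Fix a closed ball $B$ that contains all points within distance 1 of the range of $\bar u$. The functions $h_t$ are bounded in $C^3(B)$, and $t\mapsto\gamma_{i,t}$ is Lipschitz with values in $C^2(B)$. The next lemma plays the role of the alternative optimality system of [4, 9].

**Lemma 3.1.** *For $s,t\in(0,T)$ we have on $B$*
$$
h_t-h_s=-\sum_{i\in I_1}(\eta_{i,t}-\eta_{i,s})\gamma_{i,t}+\kappa_{s,t}+\rho_{s,t}, \tag{9}
$$
*where $\kappa_{s,t}$ does not depend on $u$, and $\|\rho_{s,t}\|_{C^2(B)}\le C|t-s|$.*

*Proof.* The state is Lipschitz and $p$ is bounded. By (1), $h_t-h_s$ therefore equals $(p_t-p_s)f(t,t,\cdot,\bar y_t)$ up to $O(|t-s|)$ in $C^2(B)$. Since the measures $d\eta_i$ are finite, (2) gives
$$p_t-p_s=-\sum_i(\eta_{i,t}-\eta_{i,s})D_yg_i(t,\bar y_t)+O(|t-s|).$$
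Finally, $D_yg_i(t,\bar y_t)f(t,t,\cdot,\bar y_t)$ differs from $\gamma_{i,t}$ by a constant, and is itself constant if $i\notin I_1$. □

Differentiating (9) at $\bar u_t$, we obtain
$$
Dh_s(\bar u_t)=\sum_{i\in I_1}(\eta_{i,t}-\eta_{i,s})\,b_{i,t}+O(|t-s|). \tag{10}
$$
When $s\uparrow t$, the left side, which equals $Dh_s(\bar u_t)-Dh_s(\bar u_s)$, tends to zero. So if (PI) holds at $t$, the $\eta_i$, $i\in I_1$, do not jump at $t$; this is the last part of [4, Theorem 4.1]. By (9), the Hessian is then continuous at $t$ as well.

In the rest of this section $\eta$ stands for $(\eta_i)_{i\in I_1}$, and $b_i:=b_{i,t_0}$. We work so close to $t_0$ that $I(t)\subset I(t_0)$. If $J\subset I(t_0)$ is not positively dependent, then by compactness
$$
\Big|\sum_{i\in J}\beta_ib_{i,t}\Big|\ge c|\beta|\quad\text{for all }\beta\ge0\text{ and all }t\text{ near }t_0. \tag{11}
$$

### 3.2 Behavior of the control variable

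We treat the two sides of $t_0$ separately. Let $U$ be either $(t_0,t_0+\varepsilon)$ or $(t_0-\varepsilon,t_0)$, and let $A$ be the corresponding limit $A_{t_0\pm}$. Following Hager, a pair $s<t$ is *compatible with active set $J$* if $I(s)=I(t)=J$ and $I(r)\subset J$ for all $r\in[s,t]$. For such a pair we write
$$\delta:=t-s,\qquad\Delta u:=\bar u_t-\bar u_s,\qquad\Delta\eta:=\eta_t-\eta_s.$$

**Lemma 3.2.** *Let $J\subset I(t_0)$ be such that $A$ is positive definite on $V_J$. If $\varepsilon$ is small, all compatible pairs in $U$ with active set $J$ satisfy*
$$
|\Delta u|^2\le C\delta\,(\delta+|\Delta\eta|). \tag{12}
$$
*If $J$ is not positively dependent, then $|\Delta u|+|\Delta\eta|\le C\delta$. If $V_J=\{0\}$, then $|\Delta u|\le C\delta$.*

*Proof.* We have $\Delta\eta\ge0$, and $\Delta\eta_i=0$ for $i\notin J$. Since $t_0\notin U$, both $\Delta u$ and $\Delta\eta$ tend to zero with $\varepsilon$, uniformly over the pairs.

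For $i\in J$, the $C^1$ function $G_i$ is maximal at $s$ and at $t$. Hence $\gamma_{i,s}(\bar u_s)=\gamma_{i,t}(\bar u_t)=0$, and Taylor's formula gives
$$
|b_{i,t}\Delta u|\le C(\delta+|\Delta u|^2),\qquad i\in J. \tag{13}
$$
Set $\tilde A:=\int_0^1D^2h_s(\bar u_s+\sigma\Delta u)\,d\sigma$, which tends to $A$ with $\varepsilon$. Then (10) reads
$$
\Delta u^\top\tilde A=\sum_{i\in J}\Delta\eta_i\,b_{i,t}+O(\delta). \tag{14}
$$

As $A$ is positive definite on $V_J$, the matrix $A+M\sum_{i\in J}b_i^\top b_i$ is positive definite for some $M>0$. For small $\varepsilon$, (13) and (14) then give
$$
\begin{aligned}
c|\Delta u|^2&\le\Delta u^\top\tilde A\,\Delta u+M\sum_{i\in J}|b_{i,t}\Delta u|^2\\
&\le C\big(|\Delta\eta|(\delta+|\Delta u|^2)+\delta|\Delta u|+\delta^2+|\Delta u|^4\big).
\end{aligned}
$$
We absorb $|\Delta\eta||\Delta u|^2$ and $|\Delta u|^4$ in the left side, and apply Young's inequality to $\delta|\Delta u|$. This proves (12).

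If $J$ is not positively dependent, (11) and (14) yield $|\Delta\eta|\le C(\delta+|\Delta u|)$. Together with (12), this gives $|\Delta u|+|\Delta\eta|\le C\delta$. If $V_J=\{0\}$, then (13) gives $|\Delta u|\le C(\delta+|\Delta u|^2)$, and the last claim follows. □

*Proof of Theorem 2.2(i)–(iii).* There are finitely many possible active sets. So, for small $\varepsilon$, every $J$ that occurs as an active set in $U$ equals $I(t_k)$ along a sequence $t_k\to t_0$ in $U$.

We claim that $A$ is positive definite on $V_J$ for each such $J$. If $J$ is dependent, this is (DC). Otherwise $(b_{i,t})_{i\in J}$ has constant rank near $t_0$. Every $v\in V_J$ is then a limit of vectors $v_k$ with $b_{i,t_k}v_k=0$ for $i\in J$. Applying (LC) at $t_k$, we get $v^\top Av\ge\alpha_H|v|^2$. Thus Lemma 3.2 applies to all compatible pairs in $U$.

(i) Let $\nu:=dt+\sum_{i\in I_1}d\eta_i$. The function $\varrho(s,t):=C\sqrt{(t-s)\,\nu((s,t])}$ is superadditive, by the Cauchy-Schwarz inequality. By (12) and Lemma 6.1, $|\bar u_t-\bar u_s|\le\varrho(s,t)$ for all $s<t$ in $U$. Hence
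$$\sum_k\frac{|\bar u_{s_{k+1}}-\bar u_{s_k}|^2}{s_{k+1}-s_k}\le C\nu(U)$$
for every finite increasing sequence $(s_k)$ in $U$. The piecewise affine interpolants of $\bar u$ are therefore bounded in $W^{1,2}$, and so $\bar u\in W^{1,2}(U)$.

(ii) Under (DS), each $J$ falls under one of the last two cases of Lemma 3.2. We apply Lemma 6.1 to $\bar u$ with $\varrho(s,t)=C(t-s)$.

(iii) By (11), condition (PI) holds near $t_0$, so that $\eta$ is continuous there. We apply Lemma 6.1 to $(\bar u,\eta)$ with $\varrho(s,t)=C(t-s)$.

In each case the two sides of $t_0$ are joined by continuity. □

**Remark 3.3.** This proof uses (4) only through $Dh_t(\bar u_t)=0$. Being one-sided, it also applies on $(0,\varepsilon)$ and $(T-\varepsilon,T)$, so that it recovers Theorem 5.1 of [4] on $(0,T)$. Moreover, (DC) is needed only for those $J$ for which the rank of $(b_{i,t})_{i\in J}$ is not constant near $t_0$.

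### 3.3 Behavior of the multipliers

*Proof of Theorem 2.2(iv).* Let $W$ be a compact interval of length $\delta$ near $t_0$, and let $s,t\in W$. For a small fixed $\lambda>0$, (4) and Taylor's formula give
$$
h_s(\bar u_s)\le h_s\big(\bar u_t-\lambda Dh_s(\bar u_t)^\top\big)\le h_s(\bar u_t)-\tfrac\lambda2|Dh_s(\bar u_t)|^2 .
$$
This is the argument of Glaeser's inequality [8]. By (10) and (11), we have $|\eta_t-\eta_s|\le C(|Dh_s(\bar u_t)|+\delta)$. Adding the nonnegative quantity $h_t(\bar u_s)-h_t(\bar u_t)$, we get
$$
c|\eta_t-\eta_s|^2\le C\delta^2+(h_t-h_s)(\bar u_s)-(h_t-h_s)(\bar u_t).
$$
We insert (9), and use $\gamma_{i,t}(\bar u_t)=\dot G_i(t)$ and $\gamma_{i,t}(\bar u_s)=\dot G_i(s)+O(\delta)$. After Young's inequality,
$$
c|\eta_t-\eta_s|^2\le C\delta(\delta+\omega_{\bar u}(\delta))+\sum_{i\in I_1}(\eta_{i,t}-\eta_{i,s})(\dot G_i(t)-\dot G_i(s)). \tag{15}
$$

Let $L_i$ be the affine function that agrees with $G_i$ at the end points of $W$. Then $L_i\le0$ on $W$. Integrating by parts and using (3), we find
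$$
\iint_{W^2}(\eta_{i,t}-\eta_{i,s})(\dot G_i(t)-\dot G_i(s))\,ds\,dt
=2\delta\int_W\eta_i\,(\dot G_i-\dot L_i)\,dt
=2\delta\int_WL_i\,d\eta_i\le0 .
$$
So (15) implies that $\iint_{W^2}|\eta_t-\eta_s|^2\,ds\,dt\le C\delta^3(\delta+\omega_{\bar u}(\delta))$.

Given $s'<t'$, choose $W$ with middle third $[s',t']$. Since each $\eta_i$ is nondecreasing, we have $|\eta_t-\eta_s|\ge|\eta_{t'}-\eta_{s'}|$ for $s$ in the first third and $t$ in the last third. As $\omega_{\bar u}(\delta)\le3\omega_{\bar u}(\delta/3)$, estimate (8) follows. □

## 4 Construction of the examples

### 4.1 A common framework

Fix an admissible configuration. We shift time so that $t\in[-1,1]$ and $t_0=0$. The state $y$ has components $x\in\mathbb R^m$ and $\xi\in\mathbb R$, with
$$\dot x=u,\qquad\dot\xi=0,$$
and sometimes one or two further components. The initial state is free.

In each example we choose a set $J\subset I$, a vector $e\ne0$, and a continuous scalar function $\bar v$ with $\bar v_t=O(|t|)$. The reference trajectory has
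$$
\bar u_t=\bar v_te,\qquad\bar x_t=\bar w_te,\qquad\bar\xi=0,\qquad\text{where }\bar w_t:=\int_0^t\bar v_s\,ds=O(t^2).
$$
The constraints of index $i\in J$ will be active at all times. Unless otherwise stated, the remaining ones are
$$
g_i:=b_ix+t^2(e^\top x-M)-\xi,\qquad i\notin J. \tag{16}
$$
They are of first order. For large $M$ they are active at $t=0$ only, and their gradient there is $b_i$. Every constraint will contain the term $-\xi$, so that a strictly feasible trajectory is obtained by increasing $\xi$.

The running cost is
$$
\ell:=\tfrac12u^\top Au+\ell_0(t,u)-\sum_{i\in J}g_i(t,y), \tag{17}
$$
where $\ell_0$ is convex in $u$, and is zero except in case (c).

We shall exhibit $(\bar\eta,\bar p)$ satisfying (2)–(4) with $\alpha=1$, and with $d\bar\eta_i\ge\frac12dt$ for $i\in J$. Components of $\bar\eta$ that are not mentioned are zero. The $\xi$-component of $\bar p$ enters no other equation, and is defined by integrating (2). We then choose
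$$
\phi:=\tfrac12|y_{-1}-\bar y_{-1}|^2+\tfrac12|y_1-\bar y_1|^2+\bar p_{1+}\,y_1-\bar p_{(-1)-}\,y_{-1},
$$
so that (5) holds too.

**Lemma 4.1.** (i) *The reference trajectory is optimal. Any solution $(u,y)$ has the same initial and final states, and satisfies $A(u_t-\bar u_t)=0$ a.e. and $g_i(t,y_t)\equiv0$ for $i\in J$.*

(ii) *Assume that $y=(x,\xi)$, and that the active gradients are linearly independent for $t\ne0$. Then every multiplier has $\alpha>0$, and the measures $\sigma_i:=d\eta_i-\alpha\,d\bar\eta_i$ are concentrated at $0$, with $\sum_i\sigma_i(\{0\})=0$.*

*Proof.* (i) The Hamiltonian is the sum of a function of $(t,u)$ and of a function of $(t,y)$ that is affine in $y$. Integrating by parts with (2) and (3), we see that the cost of a feasible $(u,y)$ exceeds that of $(\bar u,\bar y)$ by
$$
\int_{-1}^1\big(h_t(u_t)-h_t(\bar u_t)\big)dt-\sum_i\int_{[-1,1]} g_i(t,y_t)\,d\bar\eta_{i,t}+\tfrac12|y_{-1}-\bar y_{-1}|^2+\tfrac12|y_1-\bar y_1|^2 .
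$$
All terms are nonnegative, and the first integrand is at least $\frac12(u_t-\bar u_t)^\top A(u_t-\bar u_t)$. The claims follow.

(ii) By (4), the $x$-component of $p-\alpha\bar p$ vanishes on $(-1,1)$. By (5), all components of $p-\alpha\bar p$ vanish at $(-1)-$ and $1+$. The $x$-component of (2) then gives $\sum_ib_{i,t}\sigma_i=0$, and the $\xi$-component gives $\sum_i\sigma_i([-1,1])=0$. By (3) and linear independence, $\sigma$ vanishes away from $0$. If $\alpha=0$, then $d\eta=\sigma$ is nonnegative with zero mass, which contradicts (5). □

In all examples $A_t-A$ will be positive semidefinite and will tend to $0=A_0-A$ as $t\to0$. To check (LC), it will thus suffice to find a fixed subspace on which $A$ is positive definite and which contains the kernel of the active gradients for all $t\ne0$.

Given a strictly decreasing sequence $t_k\to0$ in $(0,1)$, we denote by $\chi_k$ smooth functions with values in $[0,1]$, equal to 1 near $t_k$, whose supports are disjoint compact intervals of $(0,1)$. We shall use the fact that $\sum_kF_k$ is smooth if the $F_k$ are smooth and $\|F_k\|_{C^k}\le2^{-k}$.

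### 4.2 Dependent families that are not coercive

The following lemma shows that a failure of (DC) hides a direction $e$ in which the cost has no curvature, and which the constraints can control through an arbitrarily small coefficient.

**Lemma 4.2.** *If (DC) fails, there exist $J\subset I$, a unit vector $e$, and $\beta,\theta\in\mathbb R^J$ such that*
$$
V_J\cap\ker A=\mathbb Re,\qquad\sum_{i\in J}\beta_ib_i=0,\qquad\sum_{i\in J}\beta_i\theta_i\ne0 .
$$
*For every $a\ne0$, the vectors $b_i+a\theta_ie^\top$, $i\in J$, are linearly independent, and their common kernel is $V_J\cap e^\perp$. If (PI) holds, one can arrange that $\sum_{i\in J}\theta_i=0$.*

*Proof.* Since $A$ is positive semidefinite, some dependent $J$ has $V_J\cap\ker A\ne\{0\}$. Replace $J$ by a minimal dependent subset. The linear relations between its vectors are then the multiples of a single $\beta\ne0$.

Suppose that $V_J\cap\ker A$ has dimension at least two. By admissibility, some $b_i$ does not vanish on this space. Adding $i$ to $J$ lowers the dimension by one and creates no new relation. We repeat this until the dimension is one, and extend $\beta$ by zero.

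Choose $\theta$ with $\sum\beta_i\theta_i\ne0$. Under (PI), $\beta$ has a positive entry and a negative entry. We may then take $\theta$ equal to $1$ and $-1$ at these two indices, and zero elsewhere.

Let $\sum\lambda_i(b_i+a\theta_ie^\top)=0$. Applying this to $e$ gives $\sum\lambda_i\theta_i=0$. Hence $\sum\lambda_ib_i=0$, so $\lambda$ is a multiple of $\beta$, and therefore $\lambda=0$. Finally, if $v$ is in the common kernel, the combination with weights $\beta_i$ gives $e^\top v=0$, and then $v\in V_J$. The reverse inclusion is clear. □

In this subsection we use the constraints
$$
g_i:=b_ix+\theta_i\,\zeta(t,y)-\xi,\qquad i\in J. \tag{18}
$$
The function $\zeta$ will be affine in $y$ and will vanish along $\bar y$. The gradients will be $b_i+a(t)\theta_ie^\top$, where $a$ vanishes only at $0$. By Lemma 4.2 they are linearly independent for $t\ne0$. Condition (LC) holds because $A$ is positive definite on $V_J\cap e^\perp$.

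By Lemma 4.1(i), any solution has $\xi=0$ and $\sum_{i\in J}\beta_ig_i=0$. It follows that $\zeta=0$, and then that $x_t\in V_J$. Thus any solution satisfies
$$
\zeta(t,y_t)\equiv0,\qquad u_t-\bar u_t\in V_J\cap\ker A=\mathbb Re\quad\text{a.e.} \tag{19}
$$

*Proof of Theorem 2.3(a).* **Smooth coefficients.** Let $\bar v$ be any function that is smooth away from $0$ and satisfies $|\bar v_t|\le|t|$. There is a smooth function $a$, zero at $0$ and positive elsewhere, such that $a\bar w$ is smooth. Indeed, take smooth functions $a_k\ge0$ that vanish near $0$ and whose positivity sets cover $[-1,1]\setminus\{0\}$. Multiply them by positive constants so that $\|a_k\|_{C^k}+\|a_k\bar w\|_{C^k}\le2^{-k}$, and add them up. Set
$$
\zeta:=a(t)\,(e^\top x-\bar w_t). \tag{20}
$$

Relations (2)–(4) hold with $\bar p=0$ and $d\bar\eta_i=dt$ for $i\in J$, because $A\bar u=0$. By (19), any solution has $e^\top x=\bar w$, and hence $u=\bar u$.

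It remains to choose $\bar v$. With $t_k:=2^{-k}$, take
$$\bar v_t:=t\sum_k\chi_k(t)\sin\frac{\pi(t-t_k)}{2l_k}.$$
For small $l_k$, this function increases by at least $t_k$ on $[t_k,t_k+l_k]$. We take $l_k$ so small that $t_k\ge k\,\omega(l_k)$.

**Polynomial coefficients.** We add two states $q$ and $z$, with $\dot q=e^\top x$ and
$$
\dot z=t^{2N+2}e^\top u-(3N+5)\,t^{2N+1}e^\top x+\big((2N+3)(N+3)\,t^{2N}+N^2\big)\,q, \tag{21}
$$
and we set $\zeta:=z$. The gradients have the required form, with $a(t)=t^{2N+2}$. Define
$$
\bar q_t:=t^{2N+3}\sin(t^{-N})\ \text{ for }t>0,\qquad\bar q_t:=0\ \text{ for }t\le0,\qquad\bar v:=\ddot{\bar q}.
$$
With $\vartheta:=t\,d/dt$, the function $S=\sin(t^{-N})$ satisfies $\vartheta(\vartheta+N)S=-N^2t^{-2N}S$. Therefore
$$t^{2N}(\vartheta-2N-3)(\vartheta-N-3)\,\bar q+N^2\bar q=0 .$$
After expansion, this says that the right side of (21) vanishes along the reference trajectory. So we can take $\bar z=0$. The multiplier is the same as above.

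For any solution, (19) gives $z=0$. Thus $q$ solves a linear second order equation that is regular on $[-1,0)$ and on $(0,1]$. It has the same Cauchy data as $\bar q$ at $\pm1$, by Lemma 4.1(i). Hence $q=\bar q$ and $u=\bar u$.

Finally, as $t\downarrow0$,
$$\bar v_t=-N^2t\sin(t^{-N})+O(t^{N+1}).$$
At the points $s_k:=((k+\frac12)\pi)^{-1/N}$ we have $|\bar v_{s_k}-\bar v_{s_{k+1}}|\sim2N^2s_k$, while $s_k-s_{k+1}\sim\frac\pi Ns_k^{N+1}$. Since $\sum s_k=\infty$, both claims follow. □

*Proof of Theorem 2.3(c).* We use (18) and (20), with $\sum_{i\in J}\theta_i=0$. The idea is to make the control cross flat pieces of the cost very quickly, and to transmit this motion to the multiplier through a weak coupling.

Let $\delta_k:=4^{-k}$. Choose a smooth convex function $\varphi$ on $\mathbb R$, with $\varphi'(0)=0$, such that $\varphi''$ vanishes exactly on $\{0\}\cup\bigcup_k[\delta_k,2\delta_k]$. All derivatives of $\varphi$ vanish at $0$, so the function
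$$R(t):=\lambda\int_0^t|\varphi'(s)|\,ds$$
is smooth. We choose $\lambda\in(0,1)$ so that $R(1)$ is not one of the values $\varphi'(\delta_k)$. For $0<|t|\le1$ we have $R'(t)>0$ and $|R(t)|<|\varphi'(t)|$.

For all $k$ with $\varphi'(\delta_k)<R(1)$, define $t_k$ by $R(t_k)=\varphi'(\delta_k)$. This sequence decreases to $0$. Let $r_k>0$ be the minimum of $R'$ on the support of $\chi_k$. Set $\epsilon:=\sum_k\epsilon_k\chi_k$, with $\epsilon_k>0$ so small that
$$
\epsilon\text{ is smooth},\qquad 2|\epsilon\epsilon'|\le R',\qquad|(t\epsilon)'|\le\tfrac12 . \tag{22}
$$

Define $\bar v_t$ as the solution of
$$
\epsilon(t)^2v+\varphi'(v)=R(t). \tag{23}
$$
The left side is nondecreasing in $v$, and there is a root between $0$ and $t$. At $t=0$ the only root is $0$. For $t\ne0$, the derivative $\epsilon(t)^2+\varphi''(v)$ is positive at every root. Otherwise we would have $\epsilon(t)=0$ and $R(t)=\varphi'(\delta_k)$ for some $k$, so $t=t_k$, whereas $\epsilon(t_k)>0$. Hence $\bar v$ is well defined, smooth away from $0$, and satisfies $|\bar v_t|\le|t|$. Differentiating (23) and using (22), we see that $\bar v$ is nondecreasing.

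Let $b_*:=\sum_{i\in J}b_i$, so that $b_*e=0$. Set
$$
\ell_0(t,u):=\tfrac12\big(t\,b_*u+\epsilon(t)e^\top u\big)^2+\varphi(e^\top u)-R(t)\,e^\top u,\qquad\mu_t:=t\,\epsilon(t)\,\bar v_t .
$$
The Hessian of $\ell_0$ along $\bar u$ is positive semidefinite, continuous, and zero at $t=0$. By (23), $D_u\ell=\mu_tb_*$ along the reference trajectory. Since $\sum\theta_i=0$, we also have $\sum_{i\in J}D_xg_i=b_*$. So (2) and (4) hold with
$$
\bar p^x=-\mu\,b_*,\qquad d\bar\eta_i=dt+d\mu\quad(i\in J).
$$
The function $\mu$ is continuous, and $\dot\mu\ge-\frac12$ for $t\ne0$ by (22). Hence $d\bar\eta_i\ge\frac12dt$, and (3) holds.

The solution is unique, by (19) and (20). In Lemma 4.1(ii) we have $\sigma_i(\{0\})\ge0$, because $\bar\eta$ is continuous. So $\sigma=0$, and $d\eta$ is unique up to a positive factor.

Let $S_k$ be the interval on which $(R(t)-R(t_k))/\epsilon_k^2$ belongs to $[\delta_k,2\delta_k]$. For small $\epsilon_k$ it lies to the right of $t_k$, in the region where $\chi_k=1$, and its length satisfies $l_k\le\epsilon_k^2\delta_k/r_k$. By (23), $\bar v$ goes from $\delta_k$ to $2\delta_k$ on $S_k$. For $i\in J$, the increment of $\bar\eta_i$ on $S_k$ is therefore at least
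$$t_k\epsilon_k\delta_k\ge t_k\sqrt{r_k\delta_k}\,\sqrt{l_k}.$$
The factor $t_k\sqrt{r_k\delta_k}$ does not depend on $\epsilon_k$. We take $\epsilon_k$ so small that this factor exceeds $k\,\omega(l_k)$. The function $a$ in (20) is chosen last, once $\bar v$ is fixed. □

### 4.3 Positively dependent families

*Proof of Theorem 2.3(b).* Since (DS) fails, there is a nonempty set $J_0$ with $V_{J_0}\ne\{0\}$ and a relation $\sum_{i\in J_0}\beta_ib_i=0$ in which all $\beta_i$ are positive. Pick $j\in J_0$, normalize $\beta_j=1$, and set $J:=J_0\setminus\{j\}$. Then $V_J=V_{J_0}$, and $A$ is positive definite on this space by (DC). Choose $e\in V_J$ with $e^\top Ae=1$.

We add a state $z$, with $\dot z=\epsilon(t)\,e^\top Au$. We keep (16) for $i\notin J_0$, and set
$$
g_i:=b_ix-\xi\quad(i\in J),\qquad g_j:=b_jx+z-\psi(t)-\xi .
$$

To define $\epsilon$ and $\psi$, take $t_k:=2^{-k}$, and intervals $S_k:=[t_k,t_k+l_k]$ so short that $\chi_k=1$ near $S_k$. Let $\mu$ be the continuous nondecreasing function that vanishes for $t\le0$, and whose derivative is $2^{-k}/l_k$ on $S_k$ and zero elsewhere. Given $\kappa_k>0$, set
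$$
\epsilon_k:=\sqrt{2^k\kappa_kl_k},\qquad\epsilon:=\sum_k\epsilon_k\chi_k,\qquad\bar v:=\epsilon\mu,\qquad\bar z_t:=\int_0^t\epsilon^2\mu\,ds,
$$
$$
\psi:=\bar z+\sum_k\frac{\kappa_k}2\,\chi_k\operatorname{dist}(\cdot,S_k)^2 .
$$

We check that $\psi$ can be made smooth. We have $\psi'=\sum_kF_k$, where
$$F_k:=\epsilon_k^2\chi_k^2\mu+\frac{\kappa_k}2\big(\chi_k\operatorname{dist}(\cdot,S_k)^2\big)'.$$
Near $S_k$ this function is affine with slope $\kappa_k$: the slope comes from the first term on $S_k$, and from the second term outside. On the rest of the support of $\chi_k$, $\mu$ is locally constant and the squared distance is locally a polynomial. Hence $F_k$ is smooth, and $\|F_k\|_{C^k}\le C_k(\epsilon_k^2+\kappa_k)$, where $C_k$ depends only on $k$ and $\chi_k$.

We choose first $\kappa_k$, and then $l_k$, so small that $\epsilon$ and $\psi$ are smooth and $\sqrt{2^{-k}\kappa_k}\ge k\,\omega(l_k)$. In particular $\epsilon(0)=0$ and $\bar v_t=O(|t|)$.

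Along the reference trajectory $g_j=\bar z-\psi\le0$, with equality at $0$ and on each $S_k$. Relations (2)–(4) hold with
$$
\bar p^x=0,\qquad\bar p^z=-\mu,\qquad d\bar\eta_j=d\mu,\qquad d\bar\eta_i=dt+\beta_i\,d\mu\quad(i\in J).
$$
Indeed, $h_t(u)$ equals $\frac12u^\top Au-\bar v_t\,e^\top Au$ up to a constant. The gradient of the $j$th constraint is $b_j+\epsilon(t)e^\top A$, which equals $b_j$ at $0$. The kernel of the active gradients is always contained in $V_J$, so (LC) holds. By Lemma 4.1(i), any solution has $u_t-\bar u_t\in V_J\cap\ker A=\{0\}$.

Finally, the increment of $\bar v$ on $S_k$ is
$$2^{-k}\epsilon_k=\sqrt{2^{-k}\kappa_k}\,\sqrt{l_k}\ge k\sqrt{l_k}\,\omega(l_k).\qquad\square$$

*Proof of Theorem 2.3(d).* Let $\sum_{i\in I}\beta_ib_i=0$, with $\beta\ge0$ and $\beta\ne0$. Let $(b_i)_{i\in J}$ be a basis of the span of all the $b_i$. Take $\bar v=0$, any $e\ne0$, and $g_i:=b_ix-\xi$ for $i\in J$. Since $V_J=V_I$, condition (LC) holds.

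Let $d\bar\eta_i$ be a point mass $\beta_i$ at $0$, to which we add $dt$ if $i\in J$. Then (2)–(4) hold with $\bar p^x=0$. By Lemma 4.1(i), any solution has $u_t\in V_I\cap\ker A=\{0\}$. By Lemma 4.1(ii), for any multiplier the jumps of the $\eta_i$ at $0$ add up to $\alpha\sum_i\beta_i>0$. □

### 4.4 An explicit example

The proof of Theorem 2.3(c) uses functions that are not analytic. The following family shows that no Hölder exponent larger than 1/2 is available for the multipliers with polynomial data either. These problems are not convex.

Let $j\ge3$ be odd, and set $d:=2j-1$. On $[-1,1]$, with $\dot x=v$ and $\dot z=w$, minimize
$$
\int_{-1}^1\Big(\tfrac12(w-v^j)^2+Mv^{2j}-j(2M+1)\,tv+z\Big)dt+z_{-1}+z_1
$$
under the three constraints
$$
\pm\Big(x^d-\big(\tfrac d{2j}\big)^dt^{2j}\Big)-z\le0,\qquad-x\le0 .
$$

**Proposition 4.3.** *For large $M$, the unique solution has $\bar w=0$ and $\bar v_t=t^{1/d}$ (the real root). It has a multiplier with*
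$$\eta_{1,t}=\eta_{2,t}=\tfrac12\big(t+t^{j/d}\big),\qquad\eta_3=0 .$$
*Conditions (LC) and (PI) hold at all times, and the active gradients are linearly independent for $t\ne0$.*

*Proof.* Take $\bar x_t=\frac d{2j}t^{2j/d}$, $\bar z=0$, $\alpha=1$, $p^x=0$ and $p^z=\bar v^j$. Relations (2), (3) and (5) follow by substitution.

Put $P_k(s):=s^k-1-k(s-1)$. For $t\ne0$ and $v=s\bar v_t$, we have
$$
h_t(v,w)-h_t(\bar v_t,0)=\tfrac12(w-v^j+\bar v_t^j)^2+\bar v_t^{2j}\big(P_j(s)+MP_{2j}(s)\big).
$$
The polynomial $P_{2j}/(s-1)^2$ is positive on $\mathbb R$ and has higher degree than $P_j/(s-1)^2$. So (4) holds for large $M$.

The cost of a feasible trajectory exceeds the reference cost by
$$\int_{-1}^1\big(h_t(v_t,w_t)-h_t(\bar v_t,0)\big)\,dt+\int_{-1}^1z_t\,d\big(t+t^{j/d}\big).$$
The first two constraints imply $z\ge0$. Hence the reference trajectory is optimal. Any solution has $z=0$, which forces $x=\bar x$.

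For $t\ne0$ the active gradients are $(\pm d\,\bar x_t^{d-1},-1)$. At $t=0$ they are $(0,-1)$, $(0,-1)$ and $(-1,0)$. In both cases they are positively independent and have trivial kernel. □

The Hölder exponents of the control and of the multiplier are exactly $1/d$ and $j/d=\frac12(1+\frac1d)$. So the relation between the two exponents given by (8) is attained. They tend to $0$ and $1/2$ as $j\to\infty$.

## 5 Conclusion

For extremals with continuous control under the reduced Legendre-Clebsch condition, (PI) together with (DC) is the weakest condition on the configuration at one time that can replace linear independence in Theorem 5.1 of [4]. For the control alone, when the Hessian is continuous at that time, the weakest condition is (DS) together with (DC). The estimates hold for integral equations, while the examples are differential equations. A smooth memory term therefore does not change the classification.

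We have not treated control constraints, which are allowed in [7, 12]. Another open question concerns convex linear-quadratic problems. Our examples of non-Lipschitz multipliers under (PI) have costs that are not quadratic, and we do not know whether this is necessary.

## 6 Appendix

### 6.1 Hager's lemma with a superadditive bound

The following lemma is due to Hager [9] when $\varrho(s,t)=L(t-s)$; see also [3]. We include a proof of the form used in section 3.2.

Let $I(\cdot)$ map an interval $U$ to the subsets of a finite set, each set $\{t:i\in I(t)\}$ being closed in $U$. A function $\varrho\ge0$ is *superadditive* if $\varrho(r,s)+\varrho(s,t)\le\varrho(r,t)$ for $r\le s\le t$.

**Lemma 6.1.** *Let $X$ be a continuous function from $U$ to a Euclidean space, and let $\varrho$ be superadditive. If $|X_t-X_s|\le\varrho(s,t)$ for all compatible pairs, then this inequality holds for all $s<t$ in $U$.*

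*Proof.* We prove by induction on $|J|$ that the inequality holds whenever $I(r)\subset J$ for all $r\in[s,t]$. For $J=\emptyset$ the pair is compatible. In general, let $E$ be the closed set of points $r\in[s,t]$ with $I(r)=J$.

Consider first a compact subinterval of $[s,t]$ that does not meet $E$. Each of its points $r$ has a neighborhood on which $I(\cdot)\subset I(r)\subsetneq J$. A fine subdivision, the induction hypothesis and superadditivity give the inequality for this subinterval. This settles the case $E=\emptyset$.

Otherwise let $s':=\min E$ and $t':=\max E$. For $s\le r<s'$ we have $|X_r-X_s|\le\varrho(s,r)\le\varrho(s,s')$. By continuity the inequality holds for $(s,s')$, and in the same way for $(t',t)$. The pair $(s',t')$ is compatible unless $s'=t'$. Adding the three inequalities completes the proof. □
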